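# A Truth-Table Proof of Completeness for the Logic of Uncertain Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bjorndahl and Özgün showed that the logic $\mathsf{EK}$ of knowledge and evidence entailment is sound and complete for evidence models satisfying a coherence condition (E1). We give a short, self-contained proof. Given an unprovable formula $\varphi$, choose a Boolean combination $\gamma$ of its subformulas that is true in as few truth-table rows as possible, subject to $K\gamma\wedge\neg K\varphi$ being consistent. Those rows are the worlds of a countermodel. The argument needs no maximal consistent sets, no accessibility relation for knowledge, no generated submodel, and no elimination procedure. Short variations prove the same authors' completeness theorems for belief and for knowability, over their respective classes of models. Every countermodel we build has at most $2^n$ worlds, where $n$ is the number of subformulas of $\varphi$.

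## 1 Introduction

Someone who is ignorant of one fact may still learn a great deal about others. Imagine that they learn as much as they consistently can about a finite list of questions while remaining ignorant of that fact. In the end no further possibility can be crossed off, and those that remain give a full picture of their ignorance. This paper turns that picture into a completeness proof.

Our subject is the framework of Bjorndahl and Özgün [1], in which what a piece of evidence entails can vary from world to world. Their main theorem says that the system $\mathsf{EK}$ is sound and complete for evidence models satisfying (E1) [1, Theorem 1 and Corollary 4]. They derive completeness from a theorem of Goranko and Passy on the universal modality [4], and that theorem carries nearly all the weight.

The standard proof of it (see [4] and [2, Sections 4.2 and 7.1]) has several stages. One proves Lindenbaum's lemma and the closure properties of maximal consistent sets, and then existence and truth lemmas for the canonical model. One checks that the canonical relation for knowledge is an equivalence relation containing the relation for evidence. Finally, one passes to a generated submodel. There are two familiar finite alternatives. The first uses maximal consistent subsets of a finite set of formulas [6, 7], and must still construct witnesses and isolate a single knowledge class. The second repeatedly deletes defective truth assignments [10] and justifies each deletion by a derivation [3]. There, a universal modality is usually handled by a separate stage that fixes the truth values of its subformulas (cf. [8, Remark 3.3]).

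We replace these stages by one minimization over a finite truth table. A three-part lemma records what minimality gives, and the truth lemma follows directly. No world is obtained by extending a consistent set, and no individual world is ever shown to be consistent. The proof takes about a page and assumes only propositional logic.

Several ingredients are old. Treating modal subformulas as columns of a truth table is common to the elimination methods just cited. Our definition of evidence entailment on rows, and the derivation that verifies it, are the usual ones for a box modality. Making knowledge maximal is a finite counterpart of passing to a maximal filter in Halmos's theory of monadic algebras [5], and Lemma 2 resembles the conditions on Stalnaker's stable sets [9, 11]. Our contribution is to let a single choice select all the worlds, make knowledge universal, and supply every witness. We are not aware of an earlier completeness proof organized in this way.

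Section 2 fixes the proof systems and the truth-table notation. Section 3 proves the main theorem. Sections 4 and 5 adapt the argument to belief and knowability, covering the remaining axiomatizations for evidence models in [1]. Section 6 comments on the scope of the method.

## 2 Syntactic Preliminaries

Formulas are built from a countable set of primitive propositions using $\neg$, $\wedge$, and some of the unary modalities $E$ (evidence entailment), $K$ (knowledge), $B$ (belief), and $\Box$ (knowability). A subscript on $\mathcal L$ lists the modalities in use. Every system below contains all instances of propositional tautologies and is closed under modus ponens. Its other principles come from Table 1.

| Name | Principle | Name | Principle |
|---|---|---|---|
| (K$_\star$) | $\star(\psi\to\chi)\to(\star\psi\to\star\chi)$ | (KE) | $K\psi\to E\psi$ |
| (T$_\star$) | $\star\psi\to\psi$ | (KB) | $K\psi\to B\psi$ |
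| (4$_\star$) | $\star\psi\to\star\star\psi$ | (K$\Box$) | $K\psi\to\Box\psi$ |
| (5$_\star$) | $\neg\star\psi\to\star\neg\star\psi$ | (sPI) | $B\psi\to KB\psi$ |
| (D$_\star$) | $\star\psi\to\neg\star\neg\psi$ | (BE) | $B\psi\to BE\psi$ |
| (Nec$_\star$) | from $\psi$ infer $\star\psi$ | | |

*Table 1: Axiom schemes and necessitation.*

Let $\mathsf{KT}_\star$ consist of (K$_\star$), (T$_\star$), and (Nec$_\star$). Adding (4$_\star$) gives $\mathsf{S4}_\star$, and further adding (5$_\star$) gives $\mathsf{S5}_\star$. Besides $\mathsf{S4}_\Box$, the systems studied in [1] are
$$
\begin{aligned}
\mathsf{EK}&=\mathsf{S5}_K+\mathsf{KT}_E+(\mathrm{KE}),\\
\mathsf{EKB}&=\mathsf{EK}+(\mathrm K_B)+(\mathrm D_B)+(\mathrm{sPI})+(\mathrm{KB}),\\
\mathsf{EKB}^+&=\mathsf{EKB}+(\mathrm{BE}),\\
\mathsf{EKK}&=\mathsf{EK}+\mathsf{S4}_\Box+(\mathrm K\Box).
\end{aligned}
$$
We write $\vdash$ for provability in the system under discussion, and call $\psi$ **consistent** if $\nvdash\neg\psi$. Note that (Nec$_B$) follows from (Nec$_K$) and (KB). Hence every modality $\star$ obeys the following rule, by one use of (Nec$_\star$) and $m\ge0$ uses of (K$_\star$):
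$$
\text{if }\vdash\psi_1\wedge\dots\wedge\psi_m\to\psi,\quad\text{then }\vdash\star\psi_1\wedge\dots\wedge\star\psi_m\to\star\psi. \tag{R}
$$

Given a formula $\varphi$, let $\Sigma$ be its set of subformulas. The **letters** are the members of $\Sigma$ that are primitive or begin with a modality. A **row** is an arbitrary assignment of truth values to the letters; it need not respect any modal axiom. A **table formula** is a Boolean combination of letters. Every member of $\Sigma$ is a table formula, as is $\top:=\varphi\to\varphi$, which also serves as the empty conjunction.

For a table formula $\alpha$, let $\|\alpha\|$ be the set of rows that make $\alpha$ true. Since instances of tautologies are provable,
$$
\text{if }\|\alpha\|\subseteq\|\alpha'\|,\quad\text{then }\vdash\alpha\to\alpha'. \tag{P}
$$

## 3 Truth-Table Models for Evidence Entailment and Knowledge

We recall the semantics from [1]. An **evidence model** $(X,\mathcal E,I,v)$ has nonempty sets $X$ of worlds and $\mathcal E$ of evidence states, a function $I_e:X\to2^X$ for each $e\in\mathcal E$, and a valuation $v$ assigning a subset of $X$ to each primitive proposition. Put $U_e=\{x\in X: x\in I_e(x)\}$.

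Formulas are evaluated at **scenarios** $(x,e)$ with $x\in U_e$, and are valid if true at all scenarios. A primitive $p$ holds at $(x,e)$ iff $x\in v(p)$, and the Boolean clauses are classical. Writing $[\![\psi]\!]^e=\{x\in U_e:(x,e)\models\psi\}$, the modal clauses are
$$
\begin{aligned}
(x,e)\models E\psi&\quad\text{iff}\quad I_e(x)\subseteq[\![\psi]\!]^e,\\
(x,e)\models K\psi&\quad\text{iff}\quad \textstyle\bigcup_{y\in X}I_e(y)\subseteq[\![\psi]\!]^e.
\end{aligned}
$$
The coherence condition is
$$
y\in I_e(x)\ \Rightarrow\ y\in I_e(y). \tag{E1}
$$
Under (E1), the union in the clause for $K$ equals $U_e$.

### 3.1 Soundness and Completeness for $\mathcal L_{E,K}$

**Theorem 1.** *$\mathsf{EK}$ is sound for evidence models satisfying (E1).*

*Proof.* At a scenario $(x,e)$ we have $x\in I_e(x)\subseteq U_e$, which gives (T$_E$), (T$_K$), and (KE). Each modality quantifies universally over a subset of $U_e$, so distribution is valid and necessitation preserves validity. The truth of $K\psi$ does not depend on $x$, which gives (4$_K$) and (5$_K$). ∎

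For completeness, fix $\varphi$ with $\nvdash\varphi$. Among the table formulas $\gamma$ for which
$$
\kappa:=K\gamma\wedge\neg K\varphi
$$
is consistent, **choose one with the fewest rows**, and put $X=\|\gamma\|$. There is at least one candidate, namely $\top$: otherwise $\vdash K\top\to K\varphi$, and then $\vdash\varphi$ by (Nec$_K$) and (T$_K$).

**Lemma 2.** *For every table formula $\alpha$:*

- *(a) if $X\subseteq\|\alpha\|$, then $\vdash\kappa\to K\alpha$;*
- *(b) if $X\not\subseteq\|\alpha\|$, then $\vdash\kappa\to\neg K\alpha$;*
- *(c) if $\vdash\kappa\to\alpha$, then $X\subseteq\|\alpha\|$.*

*Proof.* (a) By (P) and (R), $\vdash K\gamma\to K\alpha$.

(b) The formula $\gamma\wedge\alpha$ has fewer rows than $\gamma$, so $K(\gamma\wedge\alpha)\wedge\neg K\varphi$ is inconsistent. By (R), so is $\kappa\wedge K\alpha$.

(c) By (4$_K$), (5$_K$), and (R), we have $\vdash\kappa\to K\kappa$. By the hypothesis and (R), we have $\vdash K\kappa\to K\alpha$. Thus $\vdash\kappa\to K\alpha$. As $\kappa$ is consistent, (b) forces $X\subseteq\|\alpha\|$. ∎

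Since $\kappa$ is consistent and implies $\neg K\varphi$, part (a) shows that
$$
X\not\subseteq\|\varphi\|. \tag{1}
$$
In particular, $X$ is nonempty. We take it as the set of worlds of a model with a single evidence state $e$. Let $v(p)=X\cap\|p\|$ for $p\in\Sigma$, and $v(p)=\emptyset$ otherwise. For $x\in X$, let
$$
\Delta_x=\{\chi: E\chi\in\Sigma\text{ and }x\in\|E\chi\|\},\qquad I_e(x)=\Big\|\gamma\wedge\bigwedge\Delta_x\Big\|. \tag{2}
$$
For each $E\chi\in\Sigma$, (T$_E$) and (c) give $X\subseteq\|E\chi\to\chi\|$. Hence $x\in I_e(x)\subseteq X$ for every $x\in X$. So $U_e=X$, and (E1) holds.

**Lemma 3.** *For all $\psi\in\Sigma$ and $x\in X$, we have $(x,e)\models\psi$ iff $x\in\|\psi\|$.*

*Proof.* We use induction on formulas. The primitive and Boolean cases hold by definition. In the modal cases, the inductive hypothesis says that $[\![\psi]\!]^e=X\cap\|\psi\|$.

*Case $K\psi$.* We must show that $X\subseteq\|\psi\|$ iff $x\in\|K\psi\|$. If $X\subseteq\|\psi\|$, then (a) and (c) give $X\subseteq\|K\psi\|$. Otherwise, (b) and (c) give $X\subseteq\|\neg K\psi\|$.

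*Case $E\psi$.* We must show that $I_e(x)\subseteq\|\psi\|$ iff $x\in\|E\psi\|$. If $x\in\|E\psi\|$, then $\psi\in\Delta_x$, so the inclusion holds. Conversely, assume the inclusion, and consider the table formula
$$
\theta:=\Big(\bigwedge_{\chi\in\Delta_x}E\chi\Big)\to E\psi. \tag{3}
$$
By (P), $\vdash\gamma\wedge\bigwedge\Delta_x\to\psi$, so $\vdash E\gamma\to\theta$ by (R). Then $\vdash\kappa\to\theta$ by (KE), and $x\in\|\theta\|$ by (c). The antecedent of $\theta$ is true in $x$, so $x\in\|E\psi\|$. ∎

**Corollary 4.** *$\mathsf{EK}$ is complete for $\mathcal L_{E,K}$ with respect to evidence models satisfying (E1).*

*Proof.* If $\nvdash\varphi$, then by (1) some $x\in X$ lies outside $\|\varphi\|$. By Lemma 3, $(x,e)\not\models\varphi$. ∎

This finishes the proof of the main theorem. The countermodel consists of rows, so it has at most $2^n$ worlds, where $n$ is the size of $\Sigma$. The same will be true of all the countermodels below.

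**Example 1.** Let $\varphi$ be $Ep\to Kp$, and write a row as the string of values it gives to $p$, $Ep$, $Kp$. The minimization selects $X=\{110,\,000\}$, and (2) gives $I_e(110)=\{110\}$ and $I_e(000)=X$. At the world $110$ the evidence entails $p$. The agent does not know $p$, because the world $000$ has not been ruled out. ∎

## 4 Truth-Table Models for Belief

In the doxastic semantics of [1], a scenario is a triple $(x,e,V)$ with $x\in U_e$ and $\emptyset\ne V\subseteq U_e$. The earlier clauses carry $V$ along unchanged, and
$$
(x,e,V)\models B\psi\quad\text{iff}\quad V\subseteq[\![\psi]\!]^{e,V},
$$
where $[\![\psi]\!]^{e,V}=\{y\in U_e:(y,e,V)\models\psi\}$. One may also restrict attention to scenarios satisfying
$$
y\in V\ \Rightarrow\ I_e(y)\subseteq V. \tag{E2}
$$
We recover Theorem 6, Corollary 9, and Theorem 10 of [1] by minimizing the doxastic possibilities along with the epistemic ones.

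### 4.1 Soundness and Completeness for $\mathcal L_{E,K,B}$

**Theorem 5.** *Over evidence models satisfying (E1), $\mathsf{EKB}$ is sound for all doxastic scenarios, and $\mathsf{EKB}^+$ is sound for those satisfying (E2).*

*Proof.* The proof of Theorem 1 applies with $V$ held fixed. The modality $B$ quantifies universally over a nonempty subset of $U_e$ that does not depend on $x$. This gives (K$_B$), (D$_B$), (KB), and (sPI). Under (E2), if $V\subseteq[\![\psi]\!]^{e,V}$, then $I_e(y)\subseteq[\![\psi]\!]^{e,V}$ for every $y\in V$. This gives (BE). ∎

Now work in either system, and suppose $\nvdash\varphi$. Choose table formulas $\gamma,\beta$ such that
$$
\kappa:=K\gamma\wedge B\beta\wedge\neg K\varphi
$$
is consistent and the sum of the sizes of $X=\|\gamma\|$ and $V=\|\beta\|$ is least. The pair $(\top,\top)$ is a candidate, as before.

Lemma 2 and (1) hold for this $\kappa$ by the same proofs. In (b) we keep $\beta$ fixed, and in (c) we also use (sPI) to obtain $\vdash\kappa\to K\kappa$.

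**Lemma 6.** *Let $\alpha$ be a table formula. If $V\subseteq\|\alpha\|$, then $\vdash\kappa\to B\alpha$; otherwise $\vdash\kappa\to\neg B\alpha$. Consequently, $V\subseteq\|\alpha\|$ iff $\vdash\kappa\to B\alpha$.*

*Proof.* In the first case, (P) and (R) give $\vdash B\beta\to B\alpha$. In the second, $\beta\wedge\alpha$ has fewer rows than $\beta$, so $K\gamma\wedge B(\beta\wedge\alpha)\wedge\neg K\varphi$ is inconsistent. By (R), so is $\kappa\wedge B\alpha$. The last claim follows because $\kappa$ is consistent. ∎

**Theorem 7.** *Over evidence models satisfying (E1), $\mathsf{EKB}$ is complete for $\mathcal L_{E,K,B}$ with respect to all doxastic scenarios, and $\mathsf{EKB}^+$ is complete with respect to those satisfying (E2).*

*Proof.* By (KB), $\vdash\kappa\to B\gamma$, so $V\subseteq X$ by Lemma 6. If $V$ were empty, Lemma 6 would give $\vdash\kappa\to B\varphi\wedge B\neg\varphi$, which is impossible by (D$_B$) and the consistency of $\kappa$. So $\emptyset\ne V\subseteq X$.

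For $\mathsf{EKB}$, define the model as in Section 3.1. We extend Lemma 3 to the scenarios $(x,e,V)$. The old cases are unchanged. For $B\psi\in\Sigma$, Lemmas 6 and 2(c) give $X\subseteq\|B\psi\|$ if $V\subseteq\|\psi\|$, and $X\subseteq\|\neg B\psi\|$ otherwise. This is the required equivalence, so (1) yields a scenario refuting $\varphi$.

For $\mathsf{EKB}^+$, make one change to (2): for $x\in V$, put
$$
I_e(x)=\Big\|\beta\wedge\bigwedge\Delta_x\Big\|.
$$
Then $x\in I_e(x)\subseteq V$ for $x\in V$. So $U_e=X$ and (E1) still hold, and now (E2) holds too.

The only step to recheck is that $I_e(x)\subseteq\|\psi\|$ implies $x\in\|E\psi\|$, for $x\in V$ and $E\psi\in\Sigma$. With $\theta$ as in (3), the inclusion gives $\vdash E\beta\to\theta$ by (P) and (R). Another use of (R) gives $\vdash BE\beta\to B\theta$, so $\vdash\kappa\to B\theta$ by (BE). By Lemma 6, $x\in\|\theta\|$, and hence $x\in\|E\psi\|$. ∎

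## 5 Truth-Table Models for Knowability

An **evidence interaction model** [1] is an evidence model satisfying (E1), together with a meet-semilattice operation $\oplus$ on $\mathcal E$ such that
$$
I_{e\oplus d}(x)=I_e(x)\cap I_d(x)
$$
for all $e,d,x$.¹ It follows that $U_{e\oplus d}=U_e\cap U_d$. Knowability is interpreted by
$$
(x,e)\models\Box\psi\quad\text{iff}\quad x\in U_{e\oplus d}\subseteq[\![\psi]\!]^e\ \text{ for some }d\in\mathcal E.
$$
We now recover Theorem 11, Corollary 15, and Theorem 16 of [1]. The extra evidence states can be read off the columns of the truth table.

### 5.1 Soundness and Completeness for $\mathcal L_{E,K,\Box}$

**Theorem 8.** *$\mathsf{EKK}$, and hence $\mathsf{S4}_\Box$, is sound for evidence interaction models.*

*Proof.* For fixed $e$, the sets $U_{e\oplus d}$ are closed under binary intersection and include $U_e$. They are therefore a basis for a topology on $U_e$, in which $[\![\Box\psi]\!]^e$ is the interior of $[\![\psi]\!]^e$. The interior operator is deflationary and idempotent, preserves binary intersections, and fixes $U_e$. This gives $\mathsf{S4}_\Box$ and (K$\Box$). The remaining principles are handled as in Theorem 1. ∎

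**Theorem 9.** *$\mathsf{EKK}$ is complete for $\mathcal L_{E,K,\Box}$ with respect to evidence interaction models.*

*Proof.* Suppose $\nvdash\varphi$. Define $\gamma,\kappa,X,v,\Delta_x$ as in Section 3.1, using consistency in $\mathsf{EKK}$. Lemma 2 and (1) hold verbatim. Let $\mathcal E$ consist of all sets
$$
d=\|\gamma\wedge\Box\chi_1\wedge\dots\wedge\Box\chi_m\|\qquad(m\ge0,\ \ \Box\chi_i\in\Sigma). \tag{4}
$$
Let $\oplus$ be intersection, and put $I_d(x)=d\cap\|\bigwedge\Delta_x\|$. As before, $x\in\|\bigwedge\Delta_x\|$ for every $x\in X$, so $U_d=d$. Condition (E1) follows from $I_d(x)\subseteq d$, and the condition on $\oplus$ is immediate.

We evaluate at the evidence state $e=X$, for which $I_e$ agrees with (2). The old cases of Lemma 3 are unchanged. For $\Box\psi\in\Sigma$ and $x\in X$, we must show that
$$
x\in\|\Box\psi\|\quad\text{iff}\quad x\in d\subseteq\|\psi\|\ \text{ for some }d\in\mathcal E.
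$$
If $x\in\|\Box\psi\|$, take $d=\|\gamma\wedge\Box\psi\|$. This is contained in $\|\psi\|$ by (T$_\Box$) and Lemma 2(c).

Conversely, suppose $x\in d\subseteq\|\psi\|$ with $d$ as in (4). By (P), (R), and (4$_\Box$),
$$
\vdash\Box\gamma\to(\Box\chi_1\wedge\dots\wedge\Box\chi_m\to\Box\psi).
$$
Since $\vdash\kappa\to\Box\gamma$ by (K$\Box$), Lemma 2(c) shows that the implication in parentheses is true in $x$. So $x\in\|\Box\psi\|$. Now (1) yields a scenario refuting $\varphi$. ∎

**Theorem 10.** *$\mathsf{S4}_\Box$ is complete for $\mathcal L_\Box$ with respect to evidence interaction models.*

*Proof.* Suppose $\nvdash\varphi$ in $\mathsf{S4}_\Box$. Choose a provable table formula $\gamma$ with the fewest rows, and put $X=\|\gamma\|$ and $\kappa=\top$.

If a table formula $\alpha$ is provable, then so is $\gamma\wedge\alpha$, and minimality gives $X\subseteq\|\alpha\|$. Thus Lemma 2(c) holds. Statement (1) holds because otherwise (P) would give $\vdash\varphi$. Finally, $\vdash\kappa\to\Box\gamma$ by (Nec$_\Box$). Each $\Delta_x$ is now empty, and the construction and the $\Box$ case in Theorem 9 use only these three facts and $\mathsf{S4}_\Box$. They therefore yield a countermodel to $\varphi$. ∎

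## 6 Further Work

As in [1], completeness here means that every valid formula is provable. The canonical model also handles infinite sets of premises, whereas our construction gives finite countermodels. For $\mathsf{EK}$, the version with infinite premise sets follows from Corollary 4's countermodels by first-order compactness, since they are reflexive relational structures with first-order truth conditions.

Every modality treated above leaves the current evidence state fixed, which is why one set of rows suffices. The effort modality proposed in [1, Section 6] changes that state. Our results do not cover it, and it would be interesting to know whether a family of minimal choices, one for each stage of inquiry, could do so.

---

¹ In [1] the condition is stated for finite sets of evidence states, which we read as nonempty. If the empty meet is also wanted, adjoin to our countermodels a unit $u$ for $\oplus$, with $I_u(x)=X$ for all $x$. This changes no truth value at the existing scenarios.
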